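\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{step}{Step}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eu}{\mathscr{E}}
\newcommand{\Gen}{\mathscr{G}}
\newcommand{\Fil}{\mathscr{F}}

\title{The Hamilton--Jacobi--Bellman Equation and Equilibrium Selection in a Decentralized Economy with a Non-Smooth Fiscal Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a decentralized one-sector growth model in continuous time. Taxes and spending follow a locally Lipschitz rule, the regime follows a finite Markov chain, and capital is hit by a Brownian shock. We assume power-type boundary behaviour, positive non-capital income, and a divergence condition that allows arbitrarily non-monotone capital income tax schedules. For every positive size of the shock, the competitive equilibrium is unique, even when sunspots are allowed. Under a further nondegeneracy condition, as the shock vanishes, marginal utility converges almost everywhere to the derivative of the unique viscosity solution of a nonlocal Hamilton--Jacobi--Bellman equation with a boundary condition at zero. If higher consumption always reduces investment, this limit is a recursive equilibrium of the noiseless economy. Otherwise it need not be. For every response coefficient above one, we construct an arbitrarily small Keynesian spending rule under which the perfect-foresight equilibrium from a low capital stock is unique, and yet vanishing noise selects a sunspot equilibrium, with a stagnation of exponentially distributed length.
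\end{abstract}

\section{Introduction}

In a growth model without a government, the competitive equilibrium solves a planning problem, and so it can be found from the Hamilton--Jacobi--Bellman (HJB) equation. Hosoya \cite{HOA,HO} gave a rigorous basis for this method in deterministic planning problems with unbounded utility. In \cite{HO}, the technology may contain a non-smooth fiscal policy rule. The value function is shown to be the only viscosity solution in a class of concave functions, and optimal paths are recovered from its derivative. That paper closes by asking for extensions to stochastic models and to decentralized models, in which households take prices and policy as given.

The second extension meets a real obstacle. When fiscal policy distorts the economy, an equilibrium need not maximize anything, and there may be many equilibria. The classical existence theory of Coleman \cite{CO} and Greenwood and Huffman \cite{GH} requires that the after-tax return fall with capital. Santos \cite{SA} showed that under a regressive tax no continuous consumption function may describe an equilibrium. In such economies, as in Krugman \cite{KR}, expectations can decide whether a given capital stock leads to growth or to decline. We therefore ask which equilibria survive a small amount of noise, and whether an HJB equation identifies them.

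We answer both questions for one-sector economies with finitely many regimes and a Brownian shock to capital of size $\sigma$. Apart from local Lipschitz continuity, boundary conditions and positivity of non-capital income, our main assumption is that the vector field of the usual phase diagram has divergence bounded below by a positive constant. When the private return does not depend on consumption, this holds if the private return is at most the social return. No monotonicity of the tax schedule is required.

First, for every $\sigma>0$ there is exactly one competitive equilibrium (Theorem \ref{T1}). This is a global statement. It includes equilibria that depend on history or on sunspots, and it imposes no bound on equilibrium paths. The equilibrium is given by a continuously differentiable consumption function.

Second, we introduce an HJB equation for the decentralized economy. It differs from the planner's equation by an integral of the wedge between private and social returns. If net investment is not zero on a whole interval of consumption levels, this equation has exactly one viscosity solution satisfying a boundary condition at zero, and its derivative is the limit of marginal utility as $\sigma\to0$ (Theorem \ref{T2}). The limiting consumption function may jump, and every jump obeys an equal-area rule. If net investment is decreasing in consumption, as is assumed in \cite{HO}, the limit is a recursive equilibrium of the noiseless economy (Theorem \ref{T3}).

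Third, the last hypothesis separates two kinds of behaviour. Suppose that the government spends $B$ units for each unit by which consumption falls short of a target, up to a cap. Theorem \ref{T3} concerns $B<1$. For every $B>1$, we give an arbitrarily small rule of this form with the following property (Theorem \ref{T4}). From a low capital stock the noiseless economy has a unique deterministic equilibrium, and each noisy economy has a unique equilibrium, but the latter do not converge to the former. They converge to a random path, on which growth stops and then resumes after an exponentially distributed time. Thus vanishing fundamental noise can select a sunspot equilibrium.

Section 2 describes the model and the HJB equation. Section 3 proves the general results, and Section 4 treats fiscal rules, including the one just described. Section 5 compares our results with earlier work, and Section 6 concludes. Four lemmas are proved in the appendix.

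\section{Model and Definitions}

\subsection{Model}

Let $\R_{++}=(0,\infty)$. The words ``increasing'' and ``decreasing'' are meant strictly. The regime $z_t$ is a Markov chain on a finite set $Z$ with generator $\Lambda=(\lambda_{zz'})$, and we write $(\Lambda\varphi)(z)=\sum_{z'}\lambda_{zz'}\varphi(z')$. Aggregate capital $K_t$ and aggregate consumption $C_t$ satisfy
\begin{equation}\label{STATE}
dK_t=F(K_t,C_t,z_t)\,dt+\sigma K_t\,dW_t,
\end{equation}
where $W$ is a Brownian motion, $\sigma\ge0$, and $(K_0,z_0)\in\R_{++}\times Z$ is given. The function $F$ is output net of depreciation, consumption and government spending. The shock has the multiplicative form used by Merton \cite{ME}. We call the economy {\bf noiseless} if $\sigma=0$.

Let $r(k,c,z)$ be the after-tax net return on capital. All other income of the household, namely wages and transfers net of taxes, is then
\[w(k,c,z)=F(k,c,z)+c-r(k,c,z)k.\]
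The household takes $r_t=r(K_t,C_t,z_t)$ and $w_t=w(K_t,C_t,z_t)$ as given and solves
\begin{align}
\max~~~~~&\E\int_0^\infty e^{-\rho t}u(c_t)\,dt\nonumber\\
\mbox{subject to }~&da_t=(r_ta_t+w_t-c_t)\,dt+\sigma a_t\,dW_t,\label{HH}\\
&a_0=K_0,\quad a_t\ge0,\quad c_t\ge0.\nonumber
\end{align}
Technology and the fiscal rule enter only through $F$ and $r$.

\medskip\noindent
{\bf Assumption 1}. $\rho>0$. The function $u$ is twice continuously differentiable on $\R_{++}$, with $u''<0<u'$ and $u(0)=\lim_{c\downarrow0}u(c)$. For some $\gamma>0$, $c^\gamma u'(c)$ has positive finite limits as $c\to0$ and as $c\to\infty$.

\medskip\noindent
{\bf Assumption 2}. For each $z$, $F$ and $r$ are locally Lipschitz on $\R_{++}^2$. There are $\alpha\in(0,1)$ and $\theta,N>0$ such that
\[F\le Nk^\alpha-\theta k-c,\qquad r\ge\theta k^{\alpha-1}-N,\qquad w\ge\theta\min\{k,1\}.\]
As $k\to0$, $k^{-\alpha}F(k,\eta k^\alpha,z)$ converges, uniformly on bounded sets of $\eta>0$, to a function $F_0(\eta,z)$ that is continuous and decreasing in $\eta$.

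\medskip
These inequalities imply
\begin{equation}\label{CONSEQ}
F\ge\theta k^\alpha-Nk-c,\qquad r\le Nk^{\alpha-1},\qquad w\le N(k^\alpha+k).
\end{equation}
We use marginal utility $p=u'(c)$ as a coordinate. Let $c^*=(u')^{-1}$ and
\[\Phi(k,p,z)=F(k,c^*(p),z),\qquad \Psi(k,p,z)=\big(r(k,c^*(p),z)-\rho\big)p.\]
With one regime and no noise, the usual phase diagram is that of
\begin{equation}\label{PLANE}
\dot k=\Phi(k,p),\qquad \dot p=-\Psi(k,p).
\end{equation}
The next assumption concerns the divergence of this vector field. Subscripts $k$ and $p$ denote partial derivatives.

\medskip\noindent
{\bf Assumption 3}. There is $\delta>0$ such that $\Phi_k-\Psi_p\ge\delta$ almost everywhere.

\medskip
If $r$ does not depend on $c$, this reads $r\le F_k+\rho-\delta$. Our last assumption is not needed for Theorem \ref{T1}.

\medskip\noindent
{\bf Assumption 4}. There is no $(k,z)$ for which $F(k,\cdot,z)$ vanishes on a nondegenerate interval.

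\subsection{Admissibility and Equilibrium}

Fix any filtered probability space that satisfies the usual conditions, and in whose filtration $(\Fil_t)$ the process $W$ is a Brownian motion and $z$ is a Markov chain with generator $\Lambda$. The filtration may contain any further randomness, so sunspots are allowed.

A pair $(K,C)$ of positive progressively measurable processes is {\bf admissible} if $K$ is continuous, $C$ is locally integrable, (\ref{STATE}) holds, and $\E\int_0^\infty e^{-\rho t}|u(C_t)|dt<\infty$. It is an {\bf equilibrium} if, moreover, $(a,c)=(K,C)$ solves (\ref{HH}) among all progressively measurable, locally integrable plans whose expected utility is defined. We identify consumption processes that agree for almost all $(t,\omega)$.

\subsection{HJB Equation}

Define
\[H(k,p,z)=u(c^*(1))+\Phi(k,1,z)+\int_1^p\Phi(k,s,z)\,ds,\qquad G=H_k-\Psi.\]
By Fubini's theorem and dominated convergence, for almost every $k$ the derivative $H_k(k,p,z)$ exists for all $p$ and is obtained by differentiating under the integral. Hence, for every positive locally Lipschitz function $Q$,
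\begin{equation}\label{CHAIN}
\frac{d}{dk}H(k,Q(k),z)=H_k(k,Q,z)+\Phi(k,Q,z)Q'\quad\mbox{a.e.}
\end{equation}
Under Assumption 3, for almost every $k$,
\begin{equation}\label{MONO}
G(k,p_1,z)-G(k,p_2,z)\ge\delta(p_1-p_2)\quad\mbox{whenever }p_1\ge p_2.
\end{equation}

For functions of $(k,z)$, a prime denotes the derivative in $k$. The {\bf HJB equation} of the noiseless decentralized economy is
\begin{equation}\label{HJB}
\rho V=H(k,V',z)+\Lambda V+\int_1^k\Big[r(x,c^*(V'),z)V'-H_k(x,V',z)\Big]dx,
\end{equation}
where $V'=V'(x,z)$ under the integral. If $F=f(k,z)-c$, then $H=\sup_{c>0}\{u(c)+p(f-c)\}$ and the integrand is $(r-f_k)V'$. Without distortions, (\ref{HJB}) is therefore the planner's equation. In general $V$ is not a welfare level, and $H$ need not be convex in $p$.

Let $\mathscr V$ be the set of functions $V$ on $\R_{++}\times Z$ that are locally Lipschitz in $k$, whose derivative is positive and locally bounded away from zero, and which satisfy, for almost all sufficiently small $k$,
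\begin{equation}\label{BC}
\Phi(k,s,z)\ge0\quad\mbox{for all }s\ge V'(k,z).
\end{equation}
This says that capital is not run down near zero. Neither concavity nor a growth condition is imposed.

For $V\in\mathscr V$, let $h_V$ be $\rho V-\Lambda V$ minus the integral in (\ref{HJB}). It is locally Lipschitz, and
\begin{equation}\label{HV}
h_V'=G(k,V',z)-\Lambda V'\quad\mbox{a.e.}
\end{equation}
We call $V$ a {\bf viscosity solution} if $h_V(k,z)\le H(k,\varphi'(k),z)$ whenever a smooth function $\varphi$ touches $V(\cdot,z)$ locally from above at $k$, and the reverse inequality holds whenever $\varphi$ touches from below. We use two standard facts \cite{BCD,CL}. A viscosity solution satisfies the equation wherever it is differentiable. A locally uniform limit of classical solutions of equations with vanishing viscosity and locally uniformly convergent data is a viscosity solution.

\section{Results}

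\subsection{Basic Lemmas}

In this subsection Assumptions 1 and 2 hold, and $\sigma\in[0,\bar\sigma]$ for an arbitrary fixed $\bar\sigma$. Constants may depend on $\bar\sigma$, but not on $\sigma$. The proofs are in the appendix.

Let $R_t=\exp(\int_0^tr_sds+\sigma W_t-\sigma^2t/2)$. Every plan in (\ref{HH}) satisfies $d(a/R)=(w-c)R^{-1}dt$. Therefore, for any semimartingale $p$ and $\pi_t=e^{-\rho t}R_tp_t$,
\begin{equation}\label{PARTS}
d(e^{-\rho t}p_ta_t)+e^{-\rho t}p_t(c_t-w_t)\,dt=(a_t/R_t)\,d\pi_t.
\end{equation}

\begin{lem}\label{L1}
An admissible pair is an equilibrium if and only if $u'(C)$ agrees almost everywhere with a positive adapted c\`adl\`ag process $p$ such that $\E\int_0^\infty e^{-\rho t}p_t(C_t+w_t)dt<\infty$ and
\begin{equation}\label{PV}
e^{-\rho t}p_tK_t=\E\Big[\int_t^\infty e^{-\rho s}p_s(C_s-w_s)\,ds\,\Big|\,\Fil_t\Big]\quad\mbox{for all }t.
\end{equation}
In this case $\pi$ is a local martingale.
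\end{lem}

We always take $C=c^*(p)$. By (\ref{PARTS}), Lemma \ref{L1} has the following consequence.
\begin{enumerate}
\item[(S)] Suppose that $\sigma=0$, $(K,p)$ stays in a compact subset of $\R_{++}^2$, $\dot K=\Phi(K,p,z)$, and $p_t+\int_0^t\Psi(K_s,p_s,z_s)ds$ is a local martingale. Then $(K,c^*(p))$ is an equilibrium.
\end{enumerate}

Let $b(k)=\sigma^2k^2/2$. For a positive function $P(k,z)$, define
\[\Eu[P]=(bP')'+\Phi(k,P,z)P'+\Psi(k,P,z)+\Lambda P.\]
If $p_t=P(K_t,z_t)$ and $P$ is smooth, the drift of $\pi$ is $e^{-\rho t}R_t\Eu[P]$. Thus $\Eu[P]=0$ is the Euler equation. By (\ref{CHAIN}),
\begin{equation}\label{DIV}
\Eu[P]=\big(bP'+H(k,P,z)\big)'-G(k,P,z)+\Lambda P.
\end{equation}
A positive upper semicontinuous function $U$ is an {\bf Euler subsolution} if
\[(b\varphi')'+\Phi(k,U,z)\varphi'+\Psi(k,U,z)+\Lambda U\ge0\]
at every $(k,z)$ at which a $C^2$ function $\varphi$ touches $U(\cdot,z)$ locally from above. Lower semicontinuous {\bf Euler supersolutions} are defined symmetrically.

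\begin{lem}\label{L2}
There are constants $M,n_0>0$ such that the functions
\[\underline p(k)=M^{-1}(k^\alpha+k)^{-\gamma},\qquad \bar p(k)=M(k^{-\gamma}+k+n_0)/k\]
satisfy $\underline p\le\bar p$ and $\Eu[\bar p]\le0\le\Eu[\underline p]$. Moreover, every equilibrium satisfies $\underline p(K_t)\le p_t\le\bar p(K_t)$ for all $t$.
\end{lem}

\begin{lem}\label{L3}
There are $\omega,k_1>0$ such that every Euler supersolution $L\ge\underline p$ satisfies
\[\Phi(k,s,z)\ge\omega k^\alpha\quad\mbox{for all }k\le k_1\mbox{ and }s\ge L(k,z).\]
\end{lem}

\begin{lem}\label{L4}
For $\sigma>0$, the equation $\Eu[P]=0$ has a $C^2$ solution $P^\sigma$ with $\underline p\le P^\sigma\le\bar p$. The equation
\begin{equation}\label{LOOP}
dK_t=\Phi(K_t,P^\sigma(K_t,z_t),z_t)\,dt+\sigma K_t\,dW_t
\end{equation}
has a unique global positive solution, which is an equilibrium with $p_t=P^\sigma(K_t,z_t)$. For every $T$, the probability that it leaves $[1/n,n]$ before time $T$ tends to zero as $n\to\infty$, uniformly in $\sigma$.
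\end{lem}

When Assumption 3 holds, we also use the row vector $m=(1,\dots,1)(\frac\delta2-\Lambda)^{-1}$. Its entries are positive, and
\begin{equation}\label{WEIGHT}
\sum_zm_z(\Lambda\varphi)(z)\le\frac\delta2\sum_zm_z\varphi(z)\quad\mbox{for all }\varphi\ge0.
\end{equation}\subsection{Uniqueness of the Equilibrium under Noise}

\begin{thm}\label{T1}
Suppose that Assumptions 1--3 hold and $\sigma>0$. For every initial state and every filtration as in Subsection 2.2, there is exactly one equilibrium. It is given by $(\ref{LOOP})$ and $u'(C_t)=P^\sigma(K_t,z_t)$.
\end{thm}

\begin{proof}
Existence is Lemma \ref{L4}. Write $P=P^\sigma$, and take any equilibrium. Let $S\subset\R_{++}\times Z\times\R$ be the union of the graph of $P$ and the support of the measure $\E\int_0^\infty e^{-t}{\bf 1}\{(K_t,z_t,p_t)\in\cdot\,\}dt$. By right-continuity, almost surely $(K_t,z_t,p_t)\in S$ for all $t$. Define
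\[U(k,z)=\max\{p\mid(k,z,p)\in S\},\qquad L(k,z)=\min\{p\mid(k,z,p)\in S\}.\]
By Lemma \ref{L2}, $\underline p\le L\le P\le U\le\bar p$. Because $S$ is closed, $U$ is upper semicontinuous and $L$ is lower semicontinuous. We show that $U=L$.

\begin{step}
$U$ is an Euler subsolution, and $L$ is an Euler supersolution.
\end{step}

\begin{proof}[{\bf Proof of Step 1}]
The two claims are symmetric, so we treat $U$. Let $\varphi$ touch $U(\cdot,\bar z)$ from above at $\bar k$. If $U=P$ at $(\bar k,\bar z)$, then $\varphi$ also touches $P$ from above and $\Lambda U\ge\Lambda P$ there, which gives the required inequality.

Otherwise $(\bar k,\bar z,U(\bar k,\bar z))$ belongs to the support of the above measure. Suppose that the inequality fails. Put $\varphi(k,\bar z)=\varphi(k)$, and $\varphi(k,z)=U(\bar k,z)+\varepsilon$ for $z\ne\bar z$. For a small $\varepsilon>0$ and a small compact interval $I$ centred at $\bar k$, we have $\varphi\ge U$ on $I\times Z$ and $\Eu[\varphi](\cdot,\bar z)\le-\varepsilon$ on $I$.

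Let $X_t=\varphi(K_t,z_t)-p_t$. Then $X_t\ge0$ whenever $K_t\in I$. Because $\pi$ is a local martingale, the drift of $e^{-\rho t}R_tX_t$ is $e^{-\rho t}R_t$ times
\[(b\varphi')'+\Phi(K_t,p_t,z_t)\varphi'+(r_t-\rho)\varphi+\Lambda\varphi.\]
While $K_t\in I$ and $z_t=\bar z$, the Lipschitz continuity of $F$ and $r$ bounds this expression by $-\varepsilon+M_1X_t$, for a constant $M_1$.

For every $\eta>0$ there is a time $t$ at which the event
\[\{|K_t-\bar k|<\eta,\ z_t=\bar z,\ X_t<\eta\}\]
has positive probability. Let $\tau$ be the minimum of $t+1$ and the first time after $t$ at which $K$ leaves the interior of $I$ or $z$ jumps. Put $D_s=e^{-(\rho+M_1)(s-t)}R_s/R_t$. On this event, $D_sX_s+\varepsilon\int_t^sD_{s'}ds'$ is a nonnegative local supermartingale on $[t,\tau]$. Hence
\[\eta>X_t\ge\varepsilon\,\E\Big[\int_t^\tau D_s\,ds\,\Big|\,\Fil_t\Big].\]
Before $\tau$, the coefficients of $K$ and $\log R$ and the jump rate of $z$ are bounded. Thus, for small $\eta$, the right-hand side is bounded below by a positive constant independent of $\eta$. This is a contradiction.
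\end{proof}

\begin{step}
$U$ and $L$ are locally Lipschitz, and $\Eu[U]\ge0\ge\Eu[L]$ in the sense of distributions.
\end{step}

\begin{proof}[{\bf Proof of Step 2}]
Fix $z$. Because $\sigma>0$, Step 1 shows that on each compact interval, every function touching $U$ from above satisfies $\varphi''\ge-M_2(1+|\varphi'|)$ at the contact point, for some $M_2>0$.

Fix a small $s_0>0$, and let $\psi(s)=M_3(1-e^{-2M_2s})$. Choose $M_3$ so large that $\psi'>1$ on $[0,s_0]$ and $\psi(s_0)$ exceeds the oscillation of $U$ on the interval. Then $\psi''<-M_2(1+\psi')$ on $[0,s_0]$. It follows that $U(k)-U(x)-\psi(|k-x|)$ cannot have a positive maximum on $|k-x|\le s_0$. Since $x$ is arbitrary, $U$ is locally Lipschitz.

The slopes of touching functions are therefore locally bounded, and so their second derivatives are locally bounded below. Hence $U$ is locally the sum of a convex function and a quadratic function. The singular part of $U''$ is thus nonnegative. At almost every point $U$ has a second-order expansion, and Step 1 gives $\Eu[U]\ge0$ there. The argument for $L$ is symmetric.
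\end{proof}

\begin{step}
$U=L$.
\end{step}

\begin{proof}[{\bf Proof of Step 3}]
Define
\[D=\sum_zm_z(U-L),\qquad J=bD'+\sum_zm_z\int_{L}^{U}\Phi(k,s,z)\,ds.\]
By Step 2, (\ref{DIV}), (\ref{MONO}) and (\ref{WEIGHT}), we have $J'\ge\frac\delta2D\ge0$ in the sense of distributions. Thus, unless $J=0$ almost everywhere, either $J<0$ near zero or $J>0$ near infinity.

In the first case, Lemma \ref{L3} gives $bD'+\omega k^\alpha D<0$ almost everywhere near zero. Then the nonnegative function
\[D(k)\exp\Big(-\frac{2\omega}{\sigma^2(1-\alpha)}k^{\alpha-1}\Big)\]
is decreasing near zero. However, it tends to $0$ as $k\to0$, because $\bar p$ grows only polynomially. This is impossible.

In the second case, we use that $\Phi\le-\theta k/2$ for large $k$. It gives $bD'>\theta kD/2$, so the nonnegative function $D(k)k^{-\theta/\sigma^2}$ is eventually increasing. It tends to $0$ because $\bar p$ is bounded near infinity, which is again impossible.

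Hence $J=0$, and so $D=0$.
\end{proof}

We conclude that $p_t=P(K_t,z_t)$ for all $t$, and that $K$ is the unique solution of (\ref{LOOP}). This completes the proof.
\end{proof}
\setcounter{step}{0}

In particular, the function $P^\sigma$ in Lemma \ref{L4} is unique.

\subsection{The HJB Equation and the Vanishing Noise Limit}

We first prove a comparison result. It compares the derivatives of two solutions, because the integral term in (\ref{HJB}) obstructs the usual comparison of the solutions themselves.

\begin{prop}\label{P1}
Suppose that $(F,r_1)$ and $(F,r_2)$ satisfy Assumptions 1--3 with the same $\rho,u,\Lambda$, and that $r_1\le r_2$. If $V_1,V_2\in\mathscr V$ are viscosity solutions of the corresponding HJB equations, then $V_1'\le V_2'$ almost everywhere. If $r_1=r_2$, then $V_1=V_2$.
\end{prop}

\begin{proof}
Take a common $\delta$. Let $q_i=V_i'$, let $h_i=h_{V_i}$ be computed with $r_i$, and put $e=h_1-h_2$ and $\chi={\bf 1}\{q_1>q_2\}$. Almost everywhere, $e=\int_{q_2}^{q_1}\Phi(k,s,z)ds$. We claim that for each $z$,
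\begin{equation}\label{KATO}
(\chi e)'\ge\chi e'\quad\mbox{in the sense of distributions.}
\end{equation}

Let $I$ be a component of the open set $\{e>0\}$. Suppose that the maximum of $V_1-V_2$ on some compact subinterval exceeds its values at both ends. For small $\varepsilon$, the function $V_1(x)-V_2(y)-(x-y)^2/(2\varepsilon)$ then has an interior maximum, at which
\[h_1(x)\le H(x,s,z),\qquad h_2(y)\ge H(y,s,z),\qquad s=(x-y)/\varepsilon.\]
The slope $s$ lies between the local bounds of $q_1$. Letting $\varepsilon\to0$, we find a point of $I$ at which $e\le0$, a contradiction.

Hence $V_1-V_2$ is first nonincreasing and then nondecreasing on $I$. Because $q_1\ne q_2$ almost everywhere on $I$, $\chi$ agrees there almost everywhere with a nondecreasing function. So $\chi e$ has at most one jump in $I$, and it is upward.

By symmetry, $\chi$ is nonincreasing on each component of $\{e<0\}$, and again $\chi e$ can only jump upward. Since $e$ vanishes at those endpoints of a component that lie in $\R_{++}$, we have $(\chi e{\bf 1}_I)'\ge\chi e'{\bf 1}_I$ for each component $I$ of $\{e\ne0\}$. Sum over the components, and note that $e'=0$ almost everywhere on $\{e=0\}$. This proves (\ref{KATO}).

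By (\ref{HV}), (\ref{MONO}) and $r_1\le r_2$,
\[\chi e'\ge\delta(q_1-q_2)^+-\chi\Lambda(q_1-q_2)\ge\delta(q_1-q_2)^+-\Lambda\big[(q_1-q_2)^+\big].\]
Therefore $J=\sum_zm_z\chi e$ satisfies $J'\ge\frac\delta2\sum_zm_z(q_1-q_2)^+$. We have $J\ge0$ near zero by (\ref{BC}), and $J\le0$ near infinity because $\Phi<0$ there. Thus $J=0$ and $q_1\le q_2$.

If $r_1=r_2$, then $q_1=q_2$ and $e=0$. Hence $(\rho-\Lambda)(V_1-V_2)=0$, and $V_1=V_2$. This completes the proof.
\end{proof}

\begin{thm}\label{T2}
Suppose that Assumptions 1--4 hold. Then the HJB equation has exactly one viscosity solution $\bar V$ in $\mathscr V$. Its derivative $q$ has one-sided limits $q(k\pm,z)$ at every point, and
\begin{equation}\label{AREA}
\int_{q(k-,z)}^{q(k+,z)}\Phi(k,s,z)\,ds=0.
\end{equation}
If $\sigma_n\downarrow0$ and $k_n\to k>0$, every limit point of $P^{\sigma_n}(k_n,z)$ lies between $q(k-,z)$ and $q(k+,z)$. In particular, $P^\sigma(k,z)\to\bar V'(k,z)$ as $\sigma\to0$, for all but countably many $k$.
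\end{thm}

\begin{proof}
Uniqueness is Proposition \ref{P1}. Let $\sigma\le1$, and put
\begin{equation}\label{FLUX}
h^\sigma=b(P^\sigma)'+H(k,P^\sigma,z).
\end{equation}
By (\ref{DIV}), $(h^\sigma)'=G(k,P^\sigma,z)-\Lambda P^\sigma$. This is locally bounded, uniformly in $\sigma$. Integration by parts shows that $\int_1^2h^\sigma dk$ is also bounded. Hence any sequence $\sigma_n\downarrow0$ has a subsequence along which $h^{\sigma_n}$ converges locally uniformly to some $h$. Write $P_n=P^{\sigma_n}$.

Fix $z$, and call $(k,s)$ regular if $H(k,s,z)\ne h(k,z)$. If $(k,s)$ is regular, then (\ref{FLUX}) gives an open interval $I\ni k$ such that, for large $n$, $P_n'$ has the same strict sign at all points of $I$ where $P_n=s$. Consequently,
\begin{equation}\label{CROSS}
{\bf 1}\{P_n>s\}\mbox{ is monotone on }I\mbox{ for all large }n,
\end{equation}
in a direction independent of $n$.

By Helly's theorem and a diagonal argument, we may assume that these indicators converge at every point of $I$, for all such pairs $(I,s)$ in which $s$ and the endpoints of $I$ are rational. By Assumption 4, for each $k$ the set of $s$ such that $(k,s)$ is regular is open and dense. Therefore $P_n(k,z)$ converges for every $k$. Call the limit $q(k,z)$.

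If $q$ had no limit on one side of $k$, it would oscillate infinitely often across a level $s$ with $(k,s)$ regular, contradicting (\ref{CROSS}). Thus $q(k\pm,z)$ exist, and they differ for at most countably many $k$.

Next, let $(k,s)$ be regular with $s>\max\{q(k-,z),q(k+,z)\}$. Choose $x<k<y$ in $I$ at which $q<s$. By (\ref{CROSS}), $P_n\le s$ on $[x,y]$ for large $n$. The same argument gives a lower bound. This proves the assertion on limit points along our subsequence.

Define $V_n$ by $V_n'=P_n$ and $(\rho-\Lambda)V_n(1,\cdot)=h^{\sigma_n}(1,\cdot)$. Then $h_{V_n}=h^{\sigma_n}$, so
\[h_{V_n}=bV_n''+H(k,V_n',z).\]
By dominated convergence, $V_n$ converges locally uniformly to a function $\bar V$ with $\bar V'=q$ almost everywhere and $h_{\bar V}=h$. Thus $\bar V$ is a viscosity solution, and it belongs to $\mathscr V$ by Lemmas \ref{L3} and \ref{L4}.

Since $H(k,q,z)=h$ almost everywhere and $h$ is continuous, $H(k,q(k\pm,z),z)=h(k,z)$ everywhere. This is (\ref{AREA}). Finally, $\bar V$ does not depend on the subsequence, so the convergence statements hold along the whole family. This completes the proof.
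\end{proof}

The proof also shows that $h^\sigma\to h_{\bar V}$ locally uniformly. Moreover, Proposition \ref{P1} gives a global comparative statics result: a policy change that raises $r$ and leaves $F$ unchanged weakly lowers the selected consumption function almost everywhere.

\subsection{Construction of the Selected Equilibrium}

From now on, $q$ is the right derivative of $\bar V$, $h=h_{\bar V}$, and
\[v(k,z)=\Phi(k,q(k,z),z).\]
Let $K^\sigma$ be the equilibrium capital process. We first record what Theorem \ref{T2} implies for paths.

\begin{lem}\label{L5}
Suppose that Assumptions 1--4 hold and that there is one regime. Every sequence $\sigma_n\downarrow0$ has a subsequence for which the processes $K^{\sigma_n}$ can be realized on one probability space so that, almost surely, the following holds. They converge locally uniformly to a positive locally Lipschitz path $K$; their drifts converge to $\dot K$ weakly on bounded intervals; and $\dot K_t=v(K_t)$ for almost every $t$ at which $q$ is continuous at $K_t$.
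\end{lem}

\begin{proof}
The drifts are locally bounded functions of capital, uniformly in $\sigma$. By Lemma \ref{L4}, the laws are therefore tight, and the stochastic integral in (\ref{LOOP}) tends to zero locally uniformly in probability. Skorokhod's representation theorem, followed by passage to a further subsequence, gives the first two claims. The third follows from Theorem \ref{T2}.
\end{proof}

\begin{thm}\label{T3}
Suppose that Assumptions 1--3 hold and that $F$ is decreasing in $c$. Then the following statements hold.
\begin{enumerate}[1)]
\item At every discontinuity, $q(k-,z)<q(k+,z)$ and $v(k-,z)<0<v(k+,z)$.
\item From every initial state, the noiseless economy has an equilibrium with $u'(C_t)=q(K_t,z_t)$.
\item If there is one regime and $q$ is continuous at $K_0$, then $K^\sigma$ converges, locally uniformly in probability, to the deterministic equilibrium path constructed in 2).
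\end{enumerate}
\end{thm}

\begin{proof}
Assumption 4 holds, and $H$ is strictly convex in $p$. At a downward jump of $q$, every intermediate slope $s$ would define a line touching $\bar V$ from above. This would give $H(k,s,z)\ge h(k,z)=H(k,q(k\pm,z),z)$, contrary to strict convexity. So all jumps are upward, and (\ref{AREA}) gives 1).

For 2), fix $z$ and let $Y(k)=\Psi(k,q,z)+\Lambda q$. Consider an interval on which $q(\cdot,z)$ is continuous and $v\ne0$. There the identity $H(k,q,z)=h$ shows that $q$ is locally Lipschitz. By (\ref{CHAIN}) and (\ref{HV}),
\begin{equation}\label{CHAR}
vq'=-Y\quad\mbox{a.e. on this interval.}
\end{equation}

We claim that $v(\bar k,z)=0$ implies $Y(\bar k)=0$. By 1), $q(\cdot,z)$ is continuous at $\bar k$. Let $s=q(\bar k,z)$ and $e(k)=h(k,z)-H(k,s,z)$. Then $e(\bar k)=0$, and by convexity,
\[e(k)\ge\Phi(k,s,z)\big(q(k,z)-s\big)=o(|k-\bar k|).\]
On the other hand, almost everywhere as $k\to\bar k$,
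\[e'(k)=H_k(k,q,z)-H_k(k,s,z)-Y(k)=-Y(k)+o(1).\]
Hence $Y(\bar k+)\le0\le Y(\bar k-)$. But $Y$ can only jump upward at $\bar k$, by 1) applied to the other regimes. The claim follows.

We now define a motion within regime $z$. If $v(k,z)>0$, then by 1), $v$ is positive and continuous on a maximal interval $[k,\bar k)$, and it is continuous and zero at $\bar k$. Here $\bar k<\infty$, because $F<0$ for large capital. Let $K$ be the increasing solution of $\dot K=v(K,z)$ from $k$, stopped if it reaches $\bar k$. The case $v(k,z)<0$ is symmetric, because $v>0$ near zero by Lemma \ref{L3}. If $v(k,z)=0$, let $K$ be constant.

By (\ref{CHAR}) and the claim, in all cases $q(K_t,z)$ is locally absolutely continuous, with derivative $-Y(K_t)$. Restart this motion at each jump of $z_t$, and put $p_t=q(K_t,z_t)$. The jumps of $p$ have compensator $\int\Lambda q\,dt$, so $p_t+\int_0^t\Psi\,ds$ is a local martingale. The path stays in a compact subset of $\R_{++}^2$. Thus (S) proves 2).

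For 3), take a limit $K$ as in Lemma \ref{L5}. With one regime, $Y=\Psi$. Thus the zeros of $v$ correspond to rest points of the locally Lipschitz system (\ref{PLANE}). Between zeros and jumps, the graph of $q$ is an orbit of that system. Such an orbit can neither reach nor leave a rest point in finite time. This determines $K$ when $v(K_0)\ne0$.

Suppose that $v(K_0)=0$ and that $K$ moves, say to the right. Because $\dot K=0$ almost everywhere on the preimage of a countable set, $K$ passes a continuity point $k>K_0$ with $v(k)>0$. Let $\bar k\ge K_0$ be the left end of the maximal interval around $k$ on which $v>0$. Either $\bar k$ is a rest point, which cannot be left, or $\bar k>K_0$ is a jump with $v<0$ immediately to its left, which cannot be reached from below. Hence $K$ is constant. The limit is thus unique and deterministic. This completes the proof.
\end{proof}

\section{Examples}

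\subsection{Income Taxes and the Keynesian Rule}

Let $u$ satisfy Assumption 1. Let output be $y=\kappa_zk^\alpha$ with $\kappa_z>0$, and let $d>0$ be the depreciation rate. The government follows the spending rule of \cite[Subsection 4.2]{HO},
\[g=B\max\{Ay-c,0\},\qquad 0<A<1,\quad 0\le B<1.\]
It taxes income at a locally Lipschitz rate $\tau(k,z)$, where $AB\le\tau\le\bar\tau<1$, and returns the surplus as a lump sum. Then
\[F=y-dk-c-g,\qquad r=(1-\tau)y_k-d.\]
We have $w\ge(1-\bar\tau)(1-\alpha)y$ and $\Phi_k-\Psi_p=\rho+\tau y_k-g_k\ge\rho$. The remaining parts of Assumption 2 are immediate, and $F$ is decreasing in $c$. Hence Theorems \ref{T1}--\ref{T3} apply, whatever the shape of $\tau$. For $B=0$, this includes every locally Lipschitz schedule of nonnegative tax rates bounded away from one.

Here the noise is really needed for uniqueness. Take $B=0$ and one regime, and write $f=y-dk$. Following Santos \cite{SA}, choose a smooth $\tau$ such that $r(k_m)=\rho$ and $r'(k_m)$ is large at some point $k_m$. The corresponding rest point of (\ref{PLANE}) is a focus, and by (S), staying there is an equilibrium.

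It is not the equilibrium of Theorem \ref{T3}. Otherwise $k_m$ would be an isolated zero of $v$. Since a zero of $v$ lies between any two jumps, the graph of $q$ just to the right of $k_m$ would be an orbit that approaches a focus without spiralling, which is impossible. So the noiseless economy has several equilibria from $k_m$.

When $B=0$, the rule (\ref{AREA}) has a familiar form. If the selected consumption function jumps from $c^-$ to $c^+$ at a threshold $k$, then
\[u(c^-)+u'(c^-)\big(f(k)-c^-\big)=u(c^+)+u'(c^+)\big(f(k)-c^+\big).\]
This is the equality of Hamiltonians that holds at an indifference point of a nonconcave planning problem of the type studied by Skiba \cite{SK}. Here it holds although no planner compares the two paths.

\subsection{A Keynesian Rule that Selects a Sunspot}

There is now one regime. Let $u$ satisfy Assumption 1, and let $f(k)=k^\alpha-dk$ with $d>0$. The government supports a consumption target $\bar c$, subject to a cap $\Gamma(k)$, and uses lump-sum taxes:
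\begin{gather*}
g(k,c)=\min\big\{B\max\{\bar c-c,0\},\ \Gamma(k)\big\},\\
F=f(k)-c-g(k,c),\qquad r=f'(k).
\end{gather*}
Define $k^*$ by $f'(k^*)=\rho$.

We use the classical phase diagram for $g=0$; see Cass \cite{CA}. Its saddle path is the graph of a continuous increasing function $c_R$ on $\R_{++}$, with $c_R<f$ on $(0,k^*)$ and $c_R>f$ on $(k^*,\infty)$. Consider an orbit that starts at $k<k^*$. If it starts below the saddle path, capital increases to a finite limit and consumption tends to zero. If it starts above, capital stays below $k^*$, consumption increases, and capital eventually decreases to zero.

\begin{thm}\label{T4}
Let $B>1$. For every sufficiently small $\varepsilon>0$, there are a target $\bar c$, a Lipschitz cap with $0\le\Gamma\le\varepsilon k^*$, and a level $\hat k<k^*$, such that Assumptions 1--4 hold and the following is true for every sufficiently small $K_0$.
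\begin{enumerate}[1)]
\item The noiseless economy has exactly one deterministic equilibrium.
\item As $\sigma\to0$, the unique equilibrium converges in law to a random equilibrium of the noiseless economy. The convergence is locally uniform for capital, and locally in measure for consumption.
\item In the limit, capital rises to $\hat k$ in a deterministic time. It stays there for a random time $\zeta$, with consumption $\underline c=f(\hat k)-\varepsilon\hat k<\bar c$. Consumption then jumps to $\bar c$, and the economy follows the saddle path $c_R$. The time $\zeta$ is exponentially distributed with rate
\[\mu=\frac{(f'(\hat k)-\rho)\,u'(\underline c)}{u'(\underline c)-u'(\bar c)}.\]
\end{enumerate}
\end{thm}

\begin{proof}
We first choose the rule. Let $\varepsilon<\rho$, so that $f(k)>\varepsilon k$ on $(0,k^*]$. Put $\Delta=f-c_R$. For small $\varepsilon$ there is a largest $k_\varepsilon<k^*$ with $\Delta(k_\varepsilon)=(1-1/B)\varepsilon k_\varepsilon$. On $[k_\varepsilon,k^*]$ define
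\[I(k)=\int_0^{\varepsilon k-\Delta(k)}\big[\Delta(k)+x-\min\{Bx,\varepsilon k\}\big]\,\big|u''(c_R(k)-x)\big|\,dx.\]
For $k_\varepsilon<k<k^*$, the bracket is first positive and then negative, and it vanishes at the upper limit. Moreover, $I(k_\varepsilon)>0>I(k^*)$.

Choose $\hat k$ with $I(\hat k)=0$, and put $\bar c=c_R(\hat k)$ and $k_2=(\hat k+k^*)/2$. Let $\Gamma$ be continuous, equal to $\varepsilon k$ on $(0,\hat k]$, affine on $[\hat k,k_2]$, and zero on $[k_2,\infty)$.

Write $q^-=u'(\underline c)$ and $q^+=u'(\bar c)$. The bracket at $\hat k$ equals $F(\hat k,\bar c-x)$. Thus $q^+<q^-$, and
\begin{gather}
\Phi(\hat k,q^-)=0<\Phi(\hat k,q^+),\label{ENDS}\\
H(\hat k,s)>H(\hat k,q^+)=H(\hat k,q^-)\quad\mbox{for }q^+<s<q^-.\label{HUMP}
\end{gather}
Also, $B(\bar c-\underline c)>\varepsilon\hat k$, and hence
\begin{equation}\label{CAP}
F=f(k)-\varepsilon k-c\quad\mbox{if }k\le\hat k\mbox{ and }c\le\underline c.
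\end{equation}

Because $g\le(Bf(k^*))^{1-\alpha}(\varepsilon k)^\alpha$, we have $w=(1-\alpha)k^\alpha-g\ge(1-\alpha)k^\alpha/2$ for small $\varepsilon$. Assumption 2 follows, with $F_0=1-\eta$. Assumption 3 holds because $\Phi_k-\Psi_p=\rho-g_k\ge\rho-\varepsilon$. Assumption 4 holds because $F$ is piecewise affine in $c$, with slopes $-1$ and $B-1$.

\begin{step}
The function $q$ is continuous except at $\hat k$, where $q(\hat k\pm)=q^\pm$. It equals $u'(c_R)$ on $[\hat k,\infty)$. On $(0,\hat k)$ we have $v>0$, and the graph of $q$ is an orbit of $(\ref{PLANE})$ that reaches $(\hat k,q^-)$ in finite time.
\end{step}

\begin{proof}[{\bf Proof of Step 1}]
Solve $\dot k=f(k)-\varepsilon k-c^*(p)$, $\dot p=(\rho-f'(k))p$ backward from $(\hat k,q^-)$ at time $0$. While $k<k^*$, consumption is increasing in time, and so $\ddot k<0$ whenever $\dot k=0$. Since $\dot k(0)=0$, it follows that $\dot k>0$ at all earlier times. By (\ref{CAP}), this is an orbit of (\ref{PLANE}).

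Backward in time, $k$ tends to zero along this orbit. Otherwise the orbit would exist for all negative times, consumption would tend to zero, and $\dot k$ would have a positive limit, which is impossible.

The orbit is therefore the graph of a $C^1$ function $Q$ on $(0,\hat k)$. Put $Q=u'(c_R)$ on $[\hat k,\infty)$. Along this part $g=0$, so it also consists of orbits of (\ref{PLANE}). Thus $\Phi Q'+\Psi=0$ away from $\hat k$ and $k^*$.

By (\ref{CHAIN}) and (\ref{HUMP}), $H(k,Q)$ is locally Lipschitz with derivative $G(k,Q)$. Hence $h_V=H(k,Q)$ for a suitable primitive $V$ of $Q$. This $V$ is $C^1$ except for a concave kink at $\hat k$, where (\ref{HUMP}) is the required viscosity inequality. It satisfies (\ref{BC}) by (\ref{CAP}). Theorem \ref{T2} now gives $Q=q$.
\end{proof}

\begin{step}
Statements 2) and 3) hold for every $K_0<\hat k$.
\end{step}

\begin{proof}[{\bf Proof of Step 2}]
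Take $\sigma_n\downarrow0$ and a limit $K$ as in Lemma \ref{L5}. By Step 1, $K$ reaches $\hat k$ at a deterministic time $\hat t$, stays there for some random time $\zeta\in[0,\infty]$, and then follows the saddle path. In particular, it stays in $[K_0,k^*]$. Fix $T$. We may stop $K^\sigma$ when it leaves $(K_0/2,2k^*)$, because this happens before $T$ with probability tending to zero.

Let $p^\sigma_t=P^\sigma(K_t^\sigma)$ and $\xi_t=\sigma K^\sigma_t(P^\sigma)'(K^\sigma_t)$. By It\^o's formula,
\[dp_t^\sigma=-(\Psi+\sigma\xi_t)\,dt+\xi_t\,dW_t.\]
The stopped process $p^\sigma$ is bounded. Applying It\^o's formula to its square shows that $\E\int\xi_t^2dt$ is bounded uniformly in $\sigma$, where integrals run up to the minimum of $T$ and the exit time. By (\ref{FLUX}),
\[\E\int\big(h^\sigma(K_t^\sigma)-H(K_t^\sigma,p_t^\sigma)\big)^2dt=\E\int\big(\sigma K_t^\sigma\xi_t/2\big)^2dt\longrightarrow0.\]

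Consider the times in $[\hat t,\hat t+\zeta]\cap[0,T]$. By Theorem \ref{T2} and (\ref{HUMP}), the distance from $p_t^{\sigma_n}$ to $\{q^-,q^+\}$ tends to zero in measure there. The integral of the drift of $K^{\sigma_n}$ over these times also tends to zero. By (\ref{ENDS}), the time spent near $q^+$ therefore vanishes. Hence $p^{\sigma_n}$ converges in measure to the process $p$ that equals $q^-$ on $[\hat t,\hat t+\zeta)$ and $q(K_t)$ at other times.

The stopped process $e^{-\rho t}R_tp_t^\sigma$ is a martingale, and the factor $\exp(\sigma W_t-\sigma^2t/2)$ in $R_t$ tends to $1$ in $L^2$. Passing to the limit, we get, for almost every $t$,
\[\E\Big[p_t\exp\int_0^t\big(f'(K_s)-\rho\big)ds\Big]=q(K_0).\]
The quantity in brackets is constant along orbits of (\ref{PLANE}). With $\beta=f'(\hat k)-\rho$ and $S(t)=\mathbb P(\zeta>t)$, it follows that
\[q^-e^{\beta t}S(t)+q^+\E\big[e^{\beta\zeta};\,\zeta\le t\big]=q^-.\]
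By right-continuity this holds for every $t\ge0$. At $t=0$ it gives $S(0)=1$. Taking Stieltjes differentials gives $(q^--q^+)\,dS=-\beta q^-S\,dt$. Thus $S(t)=e^{-\mu t}$, whichever subsequence was chosen.

During the pause, $p$ falls by $q^--q^+$ at rate $\mu$, and $\mu(q^--q^+)=\Psi(\hat k,q^-)$. So $p_t+\int_0^t\Psi\,ds$ is a martingale in the filtration of the limit process. By (S), the limit is an equilibrium.
\end{proof}

\begin{step}
Statement 1) holds whenever $K_0<\hat k$ and $f(K_0)<\underline c$.
\end{step}

\begin{proof}[{\bf Proof of Step 3}]
By Lemmas \ref{L1} and \ref{L2}, a deterministic equilibrium solves (\ref{PLANE}) and satisfies $\underline p(K)\le p\le\bar p(K)$. It cannot remain in $(0,k_2]$ from some time on, because $p$ decays exponentially there. Hence it enters $(k_2,k^*)$, where $g=0$.

If it is then below the saddle path, the upper bound on $p$ is eventually violated. If it is above, it returns to $k_2$ with $C>f(k_2)$, and stays in $(0,k_2]$ afterwards. Both cases are impossible. So the equilibrium is a forward half of the orbit $O$ through $(k_2,u'(c_R(k_2)))$. Conversely, each forward half of $O$ is an equilibrium by (S).

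Follow $O$ backward from $k_2$. Consumption decreases, and capital cannot return to $k_2$, because $F(k_2,c)>0$ for $c\le c_R(k_2)$. As in Step 1, capital cannot stay bounded away from zero. Thus $O$ meets the level $K_0$.

It does so only once. Indeed, if $k\le K_0$ and $F(k,c)=0$, then $c<\underline c$, so (\ref{CAP}) applies and $\ddot k<0$. Therefore an orbit with $\dot k\le0$ at some $k\le K_0$ never rises again, and cannot be $O$.
\end{proof}

Steps 1--3 prove the theorem.
\end{proof}
\setcounter{step}{0}

\subsection{An Economy without the Divergence Condition}

Assumption 3 cannot be dropped from Theorem \ref{T1}. Let $u=\log c$ and $F=k^\alpha-k-c$, and put
\[w=\min\{\max\{c-\rho k,k\},2k\},\qquad r=k^{\alpha-1}-1-w/k.\]
Assumptions 1, 2 and 4 hold. For $\eta\in[\rho+1,\rho+2]$, let $C=\eta K$. This pair is admissible, by the moment estimate in the proof of Lemma \ref{L4}. We have $pK=1/\eta$ and $p(C-w)=\rho/\eta$, so (\ref{PV}) holds. Thus there is a continuum of equilibria for every $\sigma\ge0$.

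\section{Discussion}

Theorems \ref{T2} and \ref{T3} are decentralized, stochastic counterparts of Theorem 2 and Corollary 1 of Hosoya \cite{HO}, but they do not contain those results. We assume more about utility and boundary behaviour, and we need positive depreciation. Also, the Keynesian rule of \cite{HO} violates Assumption 3 near zero if it is financed entirely by lump-sum taxes, which is why Subsection 4.1 uses an income tax. On the other hand, we need no concavity of $F$ or of the solution.

The theory of recursive equilibrium in distorted economies has mostly been developed in discrete time by monotone methods \cite{CO,GH}. Datta, Reffett and Wo\'zny \cite{DRW} extended these methods to economies with complementarities and indeterminacy, and obtained existence and comparison results for sets of equilibria. Kehoe, Levine and Romer \cite{KLR} represented distorted equilibria as solutions of optimization problems with side conditions. Equation (\ref{HJB}) resembles their representation, but it singles out one equilibrium. The local indeterminacy of Benhabib and Farmer \cite{BF} arises from a sink of the phase diagram, which Assumption 3 excludes. The multiplicity that noise removes here is of the global kind.

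The idea that shocks can resolve indeterminacy is not ours. Frankel and Pauzner \cite{FP} proved such a result for a model of sectoral choice, using strategic complementarity and dominance regions. We use neither. Delarue \cite{DE} proved uniqueness for nondegenerate forward-backward stochastic differential equations on a finite horizon. Subsection 4.3 shows that nondegenerate noise alone does not suffice on an infinite horizon.

The closest predecessor of Theorem \ref{T2} is Delarue and Foguen Tchuendom \cite{DF}. For a finite-horizon linear-quadratic mean field game, they showed that vanishing common noise selects the entropy solution of a Burgers-type equation. Cecchin and Delarue \cite{CD} treated finite-state potential games. Our contribution is global uniqueness and selection for infinite-horizon competitive economies that are neither linear-quadratic nor assumed to have a potential, and whose coefficients are non-smooth and singular at the boundary.

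In \cite{DF}, a random limit appears when the initial state lies exactly on a discontinuity. Graber and M\'esz\'aros \cite{GM} gave deterministic mean field games in which the entropy solution fails to select an equilibrium. Theorem \ref{T4} exhibits a related failure in a growth model and identifies what is selected instead. There the randomness appears along the path, from an interval of initial states, although the deterministic equilibrium is unique.

Several of our tools are classical. The envelope argument in Step 1 of Theorem \ref{T1} is of the kind used for stochastic target problems by Soner and Touzi \cite{ST}. Step 3 and inequality (\ref{KATO}) are stationary forms of Kruzhkov's $L^1$ estimate \cite{KZ}, and (\ref{AREA}) is a Rankine--Hugoniot condition. The doubling of variables in Proposition \ref{P1} follows Crandall and Lions \cite{CL}. Exponential waiting times are familiar from small-noise exit problems \cite{DA}, where their mean diverges. In Theorem \ref{T4} the drift is endogenous, and the Euler equation keeps the limiting mean finite.

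\section{Concluding Remarks}

Under Assumptions 1--4, any positive amount of noise in capital makes the equilibrium of a one-sector economy unique, and an HJB equation determines the limit of the consumption function as the noise vanishes. When net investment is decreasing in consumption, the limit is a recursive equilibrium of the noiseless economy. When government spending overreacts to consumption, the limit can be a sunspot equilibrium. The perfect-foresight solution is then not the right zeroth-order approximation of the stochastic model, even if it is unique.

Three questions remain open here. Our proofs depend on there being one capital good. We have not treated selection by persistent shocks alone, without noise in capital. Finally, we have proved convergence of the consumption functions in general, but convergence of paths only with one regime, in the settings of Theorems \ref{T3} and \ref{T4}.

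\appendix
\section{Proofs of Lemmas}

Assumption 1 implies that $c^\gamma u'(c)$ is bounded above and bounded away from zero. For a function $n(k)$, write $\Gen n=bn''+Fn'$, where $F$ is evaluated at the current consumption and regime.

\begin{proof}[{\bf Proof of Lemma \ref{L1}}]
Suppose that (\ref{PV}) holds. By (\ref{PARTS}) with $(a,c)=(K,C)$, $\pi$ is a local martingale. For any feasible plan, (\ref{PARTS}) then shows that
\[e^{-\rho t}p_ta_t+\int_0^te^{-\rho s}p_s(c_s-w_s)\,ds\]
is a local martingale. It is bounded below by an integrable random variable, so it is a supermartingale. Together with (\ref{PV}) at $t=0$, this gives $\E\int_0^\infty e^{-\rho t}p_t(c_t-C_t)dt\le0$. Optimality follows from $u(c)\le u(C)+p(c-C)$.

Conversely, take an equilibrium. Because $cu'(c)$ is bounded by a constant times $1+|u(c)|$, we have $\E\int_0^\infty e^{-\rho t}u'(C_t)C_tdt<\infty$. Let $I_t=\int_0^t(w_s/K_s)ds$, which is nondecreasing. Let $\xi$ be a bounded progressively measurable process that vanishes unless $t\le n$ and $K_t\le nC_t$. Put
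\[x_t=\int_0^te^{I_s-I_t}\xi_s\,ds,\qquad a=(1+\varepsilon x)K,\qquad c=C+\varepsilon(xC-\xi K).\]
This plan satisfies the budget equation. Both $x$ and $(xC-\xi K)/C$ are bounded, so it is feasible for small $\varepsilon$ of either sign. Since $u'(C/2)/u'(C)$ is bounded, we may differentiate expected utility at $\varepsilon=0$, and obtain
\[\E\int_0^\infty e^{-\rho t}u'(C_t)(x_tC_t-\xi_tK_t)\,dt=0.\]
By Fubini's theorem and the arbitrariness of $\xi$ and $n$, $e^{-\rho t}u'(C_t)K_t$ agrees almost everywhere with the positive c\`adl\`ag process
\[Y_t=\E\Big[\int_t^\infty e^{I_t-I_s}e^{-\rho s}u'(C_s)C_s\,ds\,\Big|\,\Fil_t\Big].\]
Define $p$ by $Y_t=e^{-\rho t}p_tK_t$. Integration by parts shows that $Y_t+\int_0^te^{-\rho s}p_s(C_s-w_s)ds$ is a local martingale. Moreover, $Y_t\le\E[\int_t^\infty e^{-\rho s}p_sC_sds\mid\Fil_t]$. So the values of $Y$ at stopping times are uniformly integrable, and $Y_t\to0$ in $L^1$.

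Localization now gives $\E\int_0^\infty e^{-\rho t}p_tw_tdt<\infty$. The local martingale is therefore a uniformly integrable martingale, and (\ref{PV}) follows.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{L2}}]
We begin with the upper bound. If $c\le w$, then $F\ge rk\ge\theta k^\alpha-Nk$. Hence
\[\Gen(k^{-\gamma}+k)\le\gamma k^{-\gamma}\Big(\frac{(\gamma+1)\bar\sigma^2}{2}+N-\theta k^{\alpha-1}\Big)+Nk^\alpha-\theta k\le\rho n_0\]
for a suitable $n_0$. Let $n(k)=k\bar p(k)$. If $M$ is large, then $p\ge\bar p(k)$ implies $c^*(p)\le\theta\min\{k,1\}\le w$, and thus $\Gen n\le\rho n$. A direct computation with $c=c^*(\bar p)$ gives
\[k\,\Eu[\bar p]=\Gen n-\rho n+\bar p\,(c-w)\le0.\]

In an equilibrium, $X_t=e^{-\rho t}(p_tK_t-n(K_t))$ has drift $e^{-\rho t}[p(w-C)-\Gen n+\rho n]$. This is nonnegative when $X_t>0$. By the Meyer--It\^o formula, $X^+$ is a local submartingale. It is dominated by $e^{-\rho t}p_tK_t$, which is uniformly integrable over stopping times and tends to zero in $L^1$. Therefore $X^+=0$.

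Next, $-k\underline p'/\underline p\in[\alpha\gamma,\gamma]$, and $|(b\underline p')'|/\underline p$ is bounded independently of $M$. Given any $M_1\ge N$, we have $c^*(\underline p)\ge M_1(k^\alpha+k)$ for large $M$. Then $\Phi(k,\underline p,z)\le-M_1k$, so $\Phi\underline p'\ge\alpha\gamma M_1\underline p$. Since $\Psi\ge-(N+\rho)\underline p$, a large $M_1$ gives $\Eu[\underline p]\ge0$.

It remains to bound $p_t$ from below in an equilibrium. Condition on $\Fil_t$, and let $k=K_t$ and $T=k/(k^\alpha+k)\le1$. We have
\[F(K,C,z)\le N(k^\alpha+k^{\alpha-1}K)-C.\]
Localization and Gronwall's inequality give $\E[\int_t^{t+T}C_sds\mid\Fil_t]\le M_2k$, where $M_2=(1+N)e^N$. Thus, with conditional probability at least $3/4$, we have $C_s\le8M_2(k^\alpha+k)$ on at least half of $[t,t+T]$.

Because $r\ge-N$, there is $M_3$ such that, with conditional probability at least $3/4$, $e^{-\rho(s-t)}R_s/R_t\ge1/M_3$ on $[t,t+1]$. The positive local martingale $\pi$ is a supermartingale, so
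\[p_t\ge\frac1T\E\Big[\int_t^{t+T}e^{-\rho(s-t)}\frac{R_s}{R_t}p_s\,ds\,\Big|\,\Fil_t\Big]\ge\frac{u'(8M_2(k^\alpha+k))}{4M_3}.\]
For large $M$, the right-hand side is at least $\underline p(k)$, and $\underline p\le\bar p$. Right-continuity extends the bound to all $t$ simultaneously.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{L3}}]
Fix $z$, and let $\omega=\theta/(8+8\gamma)$. By Assumptions 1 and 2, $k^{-\alpha}\Phi(k,yk^{-\alpha\gamma},z)$ converges as $k\to0$ to a continuous increasing function of $y$, uniformly for $y$ bounded away from zero. Since $\theta-\eta\le F_0\le N-\eta$, this limit equals $2\omega$ at some $y_z>0$. For small $k$, therefore,
\begin{align*}
\Phi(k,s,z)&\ge\omega k^\alpha&&\mbox{if }s\ge y_zk^{-\alpha\gamma},\\
\Phi(k,s,z)&\le3\omega k^\alpha&&\mbox{if }\underline p(k)\le s\le y_zk^{-\alpha\gamma}.
\end{align*}
It suffices to show that $\ell(k)=\log(k^{\alpha\gamma}L(k,z)/y_z)$ is nonnegative for small $k$, uniformly in $L$ and $\sigma$.

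Because $L\ge\underline p$, we have $\ell\ge-M_1$ on $(0,1]$ for some $M_1>0$. Fix $\varepsilon>0$ with $2\sqrt{\varepsilon M_1}\le\alpha\gamma$. Suppose that $\ell(k_0)<0$. Then $\ell(k)+\varepsilon\log^2(k/k_0)$ attains its minimum on $(0,1]$ at a point $x$ with $\ell(x)<0$ and $\varepsilon\log^2(x/k_0)\le M_1$. In particular, $x$ is small if $k_0$ is small.

A positive multiple $\varphi$ of $k^{-\alpha\gamma}\exp(-\varepsilon\log^2(k/k_0))$ touches $L$ from below at $x$. At that point, $-2\alpha\gamma\le x\varphi'/\varphi\le0$, while $(b\varphi')'/\varphi$ is bounded and $\Lambda L\ge\lambda_{zz}L$. Dividing the supersolution inequality by $\varphi(x)$, we obtain
\[0\ge(\theta-6\alpha\gamma\omega)x^{\alpha-1}-M_2\]
for a constant $M_2$. This is impossible when $k_0$ is small.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{L4}}]
For a continuous function $Q$ on $[1/n,n]\times Z$, let $\tilde Q=\min\{\max\{Q,\underline p\},\bar p\}$. For each $z$, solve the linear problem
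\[(bP')'+\Phi(k,\tilde Q,z)P'-P=-\tilde Q-\Psi(k,\tilde Q,z)-\Lambda\tilde Q,\]
with $P=\underline p$ at both ends. The map $Q\mapsto P$ is continuous in the uniform norm, and its range is bounded in $C^2$. By Schauder's theorem it has a fixed point $P$.

At a positive maximum of $P-\bar p$, we would have $\tilde P=\bar p$, $P'=\bar p'$, $P''\le\bar p''$ and $\Lambda\tilde P\le0$. This would give $0<P-\bar p\le\Eu[\bar p]\le0$. Hence $P\le\bar p$, and similarly $P\ge\underline p$. So $\Eu[P]=0$ on $[1/n,n]$.

On each fixed compact interval, $P$ is bounded and $|P''|$ is bounded by a constant times $1+|P'|$, uniformly in $n$. The mean value theorem and Gronwall's inequality then bound $P'$ and $P''$. A diagonal subsequence converges to the required solution $P^\sigma$.

The coefficients of (\ref{LOOP}) are locally Lipschitz. By Lemma \ref{L3}, the drift is at least $\omega k^\alpha$ for $k\le k_1$. By (\ref{CONSEQ}) and $P^\sigma\ge\underline p$, it is bounded below by a negative multiple of $k$ for $k\ge k_1$. It is always at most $Nk^\alpha-\theta k$.

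Choose $\varepsilon\in(0,1)$ with $\varepsilon\bar\sigma^2<\theta$, and let $\psi(k)=k^{-2\gamma-1}+k^{1+\varepsilon}$. The preceding bounds show that $\Gen\psi\le M_1$ for a constant $M_1$. Therefore
\[\E\,\psi(K_{\tau\wedge T})\le\psi(K_0)+M_1T,\]
first for exit times $\tau$ from compact intervals, and then for all stopping times. This proves global existence, positivity, and the last assertion of the lemma.

With $p=P^\sigma(K,z)$ and $C=c^*(p)$, each of $(pK)^{1+\varepsilon}$, $p(C+w)$ and $|u(C)|$ is bounded by a constant times $\psi(K)$. Thus $(K,C)$ is admissible. By It\^o's formula $\pi$ is a local martingale. By (\ref{PARTS}) and the moment bound,
\[e^{-\rho t}p_tK_t+\int_0^te^{-\rho s}p_s(C_s-w_s)\,ds\]
is a martingale, and $\E[e^{-\rho T}p_TK_T]\to0$. Hence (\ref{PV}) holds, and Lemma \ref{L1} completes the proof.
\end{proof}

\end{document}
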